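\documentclass{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\newcommand{\Res}{\mathop{\rm Res}}
\newcommand{\sech}{\mathop{\rm sech}\nolimits}
\newcommand{\qEA}{q_{\rm EA}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}

\begin{document}

\title[The Parisi function solves no algebraic differential equation]
{Sherrington-Kirkpatrick model in the whole spin glass phase at $T>0$:
the Parisi function solves no algebraic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fourth order expansion of the Sherrington-Kirkpatrick (SK) model around
its Replica Symmetric solution gives the Parisi function $q(x)$ in closed
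form. We prove that the exact $q(x)$ satisfies no algebraic differential
equation on any interval ending at the break point $x_c$. This holds at every
temperature $T>0$ and every field in the spin glass phase, with no small
parameter and no exceptional values. It also holds at $T>0$ for every Ising
mixed $p$-spin model in which the support of the Parisi measure ends with an
interval carrying an atom at its upper end. As a consequence, a replica
Lagrangian with finitely many diagrams can have the exact $q(x)$ as a
stationary point only if its Hessian in $q(x)$ has finite rank. The proof
determines the large order behaviour of the Taylor series of the inverse
function $x(q)$ at the break point. The series diverges factorially, with an
exponent that depends on $x_c$, and the corrections to the leading behaviour
contain unbounded powers of a logarithm.
\end{abstract}

\maketitle

\section{Introduction:}
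The Sherrington-Kirkpatrick (SK) model \cite{SK} consists of $N$ Ising spins
with energy
\begin{equation}
{\cal H}=-\sum_{i<j}J_{ij}\,\sigma_i\sigma_j-h\sum_i\sigma_i ,
\end{equation}
the $J_{ij}$ being independent centred Gaussian variables of variance $1/N$.
It is the case $\xi(q)=q^2/2$ of the Ising mixed $p$-spin model, in which the
random energies of two configurations with overlap $q$ have covariance
$N\xi(q)$ to leading order. We assume that $\xi(q)=\sum_{p\ge2}\xi_pq^p$ is
nonzero, has coefficients $\xi_p\ge0$, and has radius of convergence larger
than one.

At temperature $T=1/\beta$ the limiting free energy is given by Parisi's
variational formula \cite{Parisi,Guerra,Talagrand,Panchenko}. Its unique
optimizer \cite{ACunique} is a probability measure $\mu$ on $[0,1]$. We write
$x(q)=\mu([0,q])$, and the inverse $q(x)$ is the Parisi function. The largest
point of the support is $\qEA$, and $x_c=\mu([0,\qEA))$ is the break point,
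where the upper plateau of $q(x)$ begins.

The spin glass phase is the region where $\mu$ is not a point mass. For the
SK model it lies below the de Almeida-Thouless line \cite{Toninelli,LopAT},
and for $h=0$ it is $T<1$. After the work of Zhou \cite{Zhou} near $T=1$,
Lopatto proved that at every point of this phase with $T>0$ the support of
$\mu$ is an interval and $\qEA$ is an atom; see \cite{Lop0} for $h=0$ and
\cite{Loph} for $h\ne0$. We shall need only the following consequence:
\begin{itemize}
\item[(H)] the support of $\mu$ contains $[\qEA-\epsilon,\qEA]$ for some
$\epsilon>0$, and $\mu(\{\qEA\})>0$.
\end{itemize}

Formulas for $q(x)$ are known only for approximations of the SK model. The
Truncated Model \cite{Parisi,BrayMoore} gives a linear function. Crisanti and
De Dominicis \cite{CDD} looked for a simple Lagrangian that could be used in
the whole spin glass phase, and expanded the replica functional to fourth
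order around the Replica Symmetric solution. By differentiating the
stationarity condition repeatedly they reduced it to an ordinary differential
equation, with solution
\begin{equation}
\label{eq:quartic}
q(x)=C_1+C_2\,\frac{x-C_3}{\sqrt{(x-C_3)^2+C_4}} .
\end{equation}
This solution has the wrong value at $x=0$ and is lost below $T=0.549\ldots$,
and they suggested that no finite number of further terms would be enough.
Other authors have resummed long series \cite{CR}, or have proposed analytic
expressions at $T=0$ on numerical grounds \cite{OS}. It is natural to ask
whether a better Lagrangian, or any other device, could reduce the exact
problem to an ordinary differential equation in the same way.

We show that it cannot. An {\sl algebraic differential equation} for a
function $g(q)$ is a nontrivial polynomial relation among
$q,g,g',\ldots,g^{(J)}$. Elementary, hypergeometric, elliptic and Painlev\'e
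functions satisfy such equations. So does everything obtained from them by
arithmetic operations, composition, inversion and indefinite integration
\cite{Rubel}.

\begin{theorem}
\label{th:main}
Consider an Ising mixed $p$-spin model at $T>0$ in a field $h\in\mathbb{R}$,
and assume {\rm (H)}. Let $P(q,y_0,\ldots,y_J)$ be a nonzero polynomial in
$y_0,\ldots,y_J$ whose coefficients are analytic in $q$ near $\qEA$. Then
$P(q,x(q),\ldots,x^{(J)}(q))$ does not vanish identically on any interval
$(q_0,\qEA)$. In particular $q(x)$ satisfies no algebraic differential
equation on any interval with right end $x_c$.

For the SK model this holds at every point of the spin glass phase with
$T>0$.
\end{theorem}

The proof also rests on an expansion, but one made at fixed $T$ and $h$, in
the distance from the break point. Crisanti and Rizzo \cite{CR} argued that
the complex singularities of $\ln\cosh y$ should make the Taylor series of the
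Parisi function diverge. At the break point we prove that they do, and we find
the complete large order behaviour. Factorial divergence is common among
solutions of differential equations, so more is needed. The obstruction lies
in the corrections to the $n$th coefficient, which contain arbitrarily high
powers of $\ln n$.

The absence of differential equations has long been used as a criterion of
unsolvability for lattice models \cite{GE,GJMP}. It was recently proved for
the planar Ising model in a field by Luo and Tian \cite{LT1,LT2}, who use
Galois conjugation and the growth of droplets, and for the anisotropic three
dimensional Ising model in \cite{LLQS}. The principle behind our last step,
that the large order behaviour of a formal solution obeys the linearized
equation, comes from \'Ecalle's alien calculus \cite{Ecalle}. We use it in the
elementary form due to Bender \cite{Bender} and Borinsky \cite{Borinsky}.

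The paper is organized as follows. Section \ref{sec:stat} states the large
order theorem and writes the Taylor coefficients as residues. Section
\ref{sec:bounds} bounds these coefficients. Section \ref{sec:one} studies a
single pole of $\tanh y$, where the logarithms arise, and Section
\ref{sec:two} combines two poles. Theorem \ref{th:main} and its consequence
for polynomial Lagrangians are proved in Section \ref{sec:ade}. Section
\ref{sec:conc} contains the conclusions. Two calculations are given in the
appendices.

\section{Stationarity equation:}
\label{sec:stat}
From now on $T>0$ and (H) holds. We use the variable $t=\beta^2\xi'(q)$,
write $x(t)$ for $\mu([0,q])$, and put
\begin{equation}
\lambda=\beta^2\xi'(\qEA),\qquad m=x_c .
\end{equation}
By (H), $\lambda>0$ and $0<m<1$. Up to an additive constant in $u$, the Parisi
equation and the local field process on $[0,\lambda]$ are
\begin{eqnarray}
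\label{eq:pde}
u_t+\frac12\left(u_{yy}+x(t)\,u_y^2\right)=0,\qquad u(\lambda,y)=\ln\cosh y,\\
\rmd X_t=x(t)\,u_y(t,X_t)\,\rmd t+\rmd W_t,\qquad X_0=\beta h,
\end{eqnarray}
with $W$ a Brownian motion. Let $U_k=\partial_y^ku$. For a polynomial $F$ in
the $U_k$, $k\ge1$, let $\langle F\rangle_t$ be its expectation at $(t,X_t)$.

We use the following known facts \cite{ACprop,JT}, which are collected in
\cite[Section 2]{Lop0}. The $U_k$ are bounded and continuous, and $U_2>0$.
The function $u$ is the uniform limit of the solutions for step functions
approximating $x$. On the support of $\mu$ one has
$\langle U_1^2\rangle_t=q$. Finally It\^o's formula gives, in integrated form,
\begin{equation}
\label{eq:hier}
\frac{\rmd}{\rmd t}\langle F\rangle_t=\langle F_0\rangle_t+x(t)\langle F_1\rangle_t,
\end{equation}
where
\begin{equation}
\fl
F_0=\frac12\sum_{i,j}U_{i+1}U_{j+1}\frac{\partial^2F}{\partial U_i\partial U_j},
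\qquad
F_1=-\frac12\sum_j\frac{\partial F}{\partial U_j}
\sum_{k=1}^{j-1}{j\choose k}U_{k+1}U_{j-k+1}.
\end{equation}
Differentiating $\langle U_1^2\rangle_t=q$ twice gives the familiar relation
\cite{Sommers,CR}
\begin{equation}
\label{eq:stat}
2\,x(t)\,\langle U_2^3\rangle_t=\langle U_3^2\rangle_t-\frac{\rmd^2q}{\rmd t^2}
\end{equation}
on a left neighbourhood of $\lambda$. The last term is analytic at $\lambda$
and vanishes for the SK model. We redefine $x(\lambda)$ as the left limit $m$.
Using (\ref{eq:stat}) and (\ref{eq:hier}) alternately shows that $x$ and all
$\langle F\rangle_t$ are $C^\infty$ on this neighbourhood, up to and including
$\lambda$. Let $\rho$ be the density of $X_\lambda$.

\begin{theorem}
\label{th:large}
Assume $T>0$ and {\rm (H)}. Then $\rho(0)>0$, and as $n\to\infty$ there is a
complete asymptotic expansion
\begin{equation}
\fl
\label{eq:large}
x^{(n)}(\lambda)\sim
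\frac{2\pi\rho(0)}{\Gamma(1-m)^2\;\mathbb{E}\sech^6X_\lambda}\;
\frac{\Gamma(2n+5-2m)}{\pi^{2n+5-2m}}
\left[1+\sum_{l\ge1}\frac{P_l(\ln n)}{n^l}\right]
\end{equation}
with polynomials $P_l$. If $r\ge1$ is the first index with
$x^{(r)}(\lambda)\ne0$, then $\deg P_l\le l/(2r)$ for all $l$, and
$\deg P_{2rk}=k$ for all $k\ge1$.
\end{theorem}

\subsection{The density of the local field}
All the information from overlaps away from $\qEA$ enters through $\rho$. The
next lemma is all that we need to know about it, which is why no small
parameter is required.

\begin{lemma}
\label{le:rho}
The density $\rho$ is positive on $\mathbb{R}$. It extends holomorphically to
$|{\rm Im}\,y|<\pi/2$, where $|\rho(y)|\le C\rme^{-|{\rm Re}\,y|}$.
\end{lemma}

\begin{proof}
We claim that $u(t,\cdot)$ is holomorphic in this strip and that
$|{\rm Im}\,u|\le|{\rm Im}\,y|$. A function with these properties maps the
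strip into itself, so the Schwarz-Pick lemma gives
\begin{equation}
\label{eq:pick}
|u_y(t,y)|\le 1/\cos({\rm Im}\,y).
\end{equation}
The claim is true for $\ln\cosh y$. Across an interval of length $\tau$ where
$x$ equals a constant $a\in(0,1]$, the function $u$ is replaced by
$a^{-1}\ln\mathbb{E}\exp[a\,u(y+W_\tau)]$. This preserves the claim, because
the sector $|\arg w|\le a|{\rm Im}\,y|<\pi/2$ is convex. For $a=0$ one simply
averages $u$. General $x$ follow by approximation and Montel's theorem.

By Girsanov's theorem and (\ref{eq:pde}), the law of $X$ has density
$\exp\int_0^\lambda x(t)\,\rmd[u(t,X_t)]$ with respect to Brownian motion
started at $\beta h$. Integrating by parts and conditioning on the end point,
\begin{equation}
\fl
\rho(y)=\frac{\rme^{-(y-\beta h)^2/2\lambda}}{\sqrt{2\pi\lambda}}\cosh^my\;
\mathbb{E}\exp\left[-\int_{[0,\lambda)}
u\Big(t,\beta h+\frac t\lambda(y-\beta h)+W^0_t\Big)\,\rmd x(t)\right],
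\end{equation}
where $W^0$ is a Brownian bridge. For $y$ in the strip, the argument of $u$
has imaginary part at most $\pi t/2\lambda$ in modulus. Since $u\ge0$ on the
real axis, (\ref{eq:pick}) gives ${\rm Re}\,u\ge-C+\ln(1-t/\lambda)$ there.
This lower bound is integrable against $\rmd x$, which has a bounded density
near $\lambda$. The expectation is therefore bounded and holomorphic.
\end{proof}

\subsection{Taylor coefficients as residues}
Put $s=t-\lambda$ and $z=\pi/2+\rmi y$, so that $\cosh y=\sin z$ and
$\partial_y=\rmi\partial_z$. From now on $x=\sum x_ns^n$ denotes the Taylor
series of $x(t)$ at $\lambda$, and $u=\sum u_n(z)s^n$ is the formal solution of
\begin{equation}
\label{eq:u}
u_s=\frac12\left(u_{zz}+x\,u_z^2\right),\qquad u_0=\ln\sin z .
\end{equation}
Let $M=u_z$. For a Laurent series $g$ in $0<|z|<\pi$ we write $g^-$ for its
principal part, $g^+=g-g^-$, and $\|g\|_R=\sum_k|g_k|R^k$. For $n\ge1$ the
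function $u_n$ is an even polynomial in $\cot z$ of degree at most $2n$.
Its derivatives are thus sums of their principal parts:
\begin{equation}
\label{eq:period}
\partial_z^ku_n^+(z)=\sum_{l\in\mathbb{Z}\setminus\{0\}}
(\partial_z^ku_n^-)(z-l\pi),\qquad k,n\ge1 .
\end{equation}

Let $\rho_{\rm e}$ be the even part of $\rho$, and define the odd function
\begin{equation}
Y_0(z)=\int_{\mathbb{R}}\rho_{\rm e}(y)\tan(z-\rmi y)\,\rmd y,\qquad
|{\rm Re}\,z|<\pi/2 .
\end{equation}
By Lemma \ref{le:rho} we may move the contour to
${\rm Im}\,y=-{\rm Re}\,z/2$. This continues $Y_0$ to $|{\rm Re}\,z|<\pi$, with
$|Y_0(z)|\le C+C|\ln(\pi-|{\rm Re}\,z|)|$. The bound has uniformly bounded
integrals over the circles $|z|=R<\pi$. Hence the $k$th Taylor coefficient of
$Y_0$ is $\Or(\pi^{-k})$. The Plemelj formula gives
\begin{equation}
\label{eq:Yhalf}
Y_0(\pi/2)=\pi\rho(0).
\end{equation}
Let $Y=\sum Y_n(z)s^n$ be the formal solution of the adjoint equation
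\begin{equation}
\label{eq:Y}
Y_s=-\frac12Y_{zz}+x\,(MY)_z .
\end{equation}

Call $F$ {\sl admissible of order $k$} if it is a linear combination of
nonconstant monomials in $U_2,\ldots,U_k$, each with an even sum of indices.
Then $F_0$ and $F_1$ are admissible of orders $k+1$ and $k$. Let
$e[F]=\sum e_n[F]s^n$ be the Taylor series of $\langle F\rangle_t$ at
$\lambda$.

\begin{lemma}
\label{le:res}
For admissible $F$ one has $e[F]=\Res_{z=0}(YF)$, where $F$ is evaluated at
$U_k=\rmi^k\partial_z^ku$.
\end{lemma}

\begin{proof}
At $s=0$ the function $F$ is a polynomial in $1/\sin^2z$ without constant
term. Hence $F(z')=\Res_{z=0}F(z)\cot(z'-z)$. Setting $z'=\pi/2+\rmi y$ and
integrating against $\rho_{\rm e}$ proves the identity at order zero. Next,
$(\partial_s-\frac12\partial_z^2-xM\partial_z)F=F_0+xF_1$ by (\ref{eq:u}).
Integration by parts and (\ref{eq:Y}) show that the residues satisfy
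(\ref{eq:hier}). That hierarchy determines all coefficients from those of
order zero.
\end{proof}

\section{Expansion around the break point:}
\label{sec:bounds}
Put
\begin{equation}
A=\pi^2/4,\qquad R_*=\sqrt{2A}=2.22\ldots
\end{equation}
Our aim is to bound $x_n$ by $n!\,A^{-n}$ times a power of $n$. On the real
$y$ axis $u_n$ is as large as $n!\,(2/A)^n$, so the estimate has to retain an
exponentially large cancellation. We achieve this by treating principal and
regular parts separately.

\subsection{Majorants}
Let $f$ be a polynomial in $1/z$ with nonnegative coefficients and no constant
term. Write $g\prec f$ if the coefficients of $g^-$ and $g^+$ are bounded in
modulus by those of $f(z)$ and $f(\pi-z)$ respectively, all expanded at $z=0$.
Then $g'\prec Df$, where $D=-\rmd/\rmd z$.

Let $f\star\tilde f$ be the principal part at $0$ of
$[f(z)+f(\pi-z)][\tilde f(z)+\tilde f(\pi-z)]$. This product is rational,
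invariant under $z\to\pi-z$, and zero at infinity, so it equals
$(f\star\tilde f)(z)+(f\star\tilde f)(\pi-z)$. Therefore $g\prec f$ and
$\tilde g\prec\tilde f$ imply $g\tilde g\prec f\star\tilde f$.

Choose $f_0=C/z$ with $M_0,Y_0\prec f_0$, and define
\begin{equation}
(n+1)f_{n+1}=\frac12D^2f_n+D\sum_{l+i+j=n}|x_l|\,f_i\star f_j .
\end{equation}
By (\ref{eq:u}) and (\ref{eq:Y}), $M_n,Y_n\prec f_n$ for all $n$. Since
$\deg f_n\le2n+1$, for $R\le R'$ we have
\begin{eqnarray}
\label{eq:radius}
f_n(R')\le f_n(R)\le(R'/R)^{2n+1}f_n(R'),\\
\label{eq:frec}
f_{n+1}(R')\le\frac{2n+1}{R'^2}f_n(R')
+\frac2{R'}\sum_{l+i+j=n}|x_l|\,(f_i\star f_j)(R').
\end{eqnarray}
Equation (\ref{eq:stat}) gives
\begin{equation}
\label{eq:xrec}
|x_n|\le C\,|e_n[U_3^2]|+C\sum_{l<n}|x_l|\,|e_{n-l}[U_2^3]|+C^{n+1}.
\end{equation}

If a Laurent series $g$ has nonnegative coefficients, then
$\Res g\le R\,g(R)$, and $g^-(R')\le g(R)$ for $R\le R'$. Split each factor
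into its principal and regular parts. Then $|e_n[F]|$, and the sums in
(\ref{eq:frec}) and (\ref{eq:xrec}), are bounded by constants times sums of
polynomially many {\sl terms}. A term is a product of a bounded number of
factors, with orders $n_\alpha$ adding up to $n$, of the following kinds:
\begin{itemize}
\item {\sl singular} factors $(D^kf_{n_\alpha})(R)$, with $k$ bounded;
\item {\sl regular} factors $(D^kf_{n_\alpha})(\pi-R)$, with $k$ bounded;
\item at most one factor $|x_{n_\alpha}|$.
\end{itemize}
{\sl The radius $R\in(0,\pi)$ may be chosen separately in each term.} In
(\ref{eq:frec}) there are no derivatives, and we must take $R\le R'$.

\subsection{The sharp exponential rate}
\begin{proposition}
\label{pr:bound}
There are constants $C,c$ such that
$f_n(R_*)+|x_n|\le C(n+1)^c\,n!\,A^{-n}$.
\end{proposition}

\begin{proof}
For $0<B\le A$ put $R_B=\max(\pi/2,\sqrt{2B})$. Call $B$ {\sl good} if
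$f_n(R_B)+|x_n|$ is bounded by $n!\,B^{-n}$ times a polynomial in $n$.

{\it Step 1: a crude bound.} Let $\phi_n=f_n(1)$ and $\phi=\sum\phi_ns^n$.
We have $(f_i\star f_j)(1)\le3\phi_i\phi_j$ and
$(D^kf_n)(\pi/2)\le C_k\phi_n$. Therefore
\begin{eqnarray*}
\phi_{n+1}\le(2n+1)\phi_n+6\sum_{l\le n}|x_l|(\phi^2)_{n-l},\\
|x_n|\le C(\phi^3)_n+C\sum_{l<n}|x_l|(\phi^4)_{n-l}+C^{n+1}.
\end{eqnarray*}
Since $\sum_{i+j=n}i!\,j!\le3\,n!$, induction gives
$\phi_n\le K^{n-1/2}n!$ and $|x_n|\le K^{n-1/4}n!$ for $n\ge1$, if $K$ is
large. Thus small $B$ are good, and $f_n(1/2)+|x_n|\le C_0^{n+1}n!$ for some
$C_0$.

Fix $0<\delta\le1/10$ with $\delta C_0A\le1/2$. Call a term {\sl lopsided} if
some $n_\alpha\ge(1-\delta)n$, and {\sl balanced} otherwise. As
$i!\,(n-i)!/n!\le(i/n)^i$, for each fixed $L\ge0$ we have
\begin{equation}
\label{eq:tail}
\sum_{L\le i\le\delta n}(C_0A)^i\,\frac{i!\,(n-i)!}{n!}=\Or(n^{-L}).
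\end{equation}

{\it Step 2: lopsided terms.} We show that $B$ is good provided that the
balanced terms in (\ref{eq:xrec}), and in (\ref{eq:frec}) with $R'=R_B$, are
$\Or(n^c\,n!\,B^{-n})$ for some $c\ge0$.

In a lopsided term let the large factor have order $n-i$. If it is
$|x_{n-i}|$, take $R=\pi/2$. Otherwise choose $R$ so that it is evaluated at
$R_B$ in (\ref{eq:frec}), and at $5/2$ in a residue. Note that
$(D^kf_j)(5/2)\le C_kf_j(R_B)$ uniformly in $j$. By Step 1 the other factors,
summed over their orders, contribute at most $C\,C_0^i\,i!$.

Let $K_n=\max_{j\le n}f_j(R_B)B^j/j!$ and $K'_n=\max_{j\le n}|x_j|B^j/j!$.
In (\ref{eq:xrec}) a large factor $|x_{n-i}|$ has $i\ge1$. Enlarging $c$ to
allow for the number of terms, (\ref{eq:tail}) gives
\[
|x_n|B^n/n!\le CK_n+CK'_{n-1}/n+Cn^c .
\]
Hence $K'_n\le C(K_n+n^c)$. Since $R_B^2\ge2B$, (\ref{eq:frec}) now gives
$K_{n+1}\le(1+C/n)K_n+Cn^{c-1}$. So $K_n$ and $K_n'$ grow polynomially.

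{\it Step 3: balanced terms.} Suppose that $B$ is good. In a balanced term
put $\theta_\alpha=n_\alpha/n\le1-\delta$. Let $\theta$ be the sum of the
$\theta_\alpha$ over the factors that are not regular. Choose for $R$ the
point of $[\pi-R_B,R_B]$ closest to $\pi\theta$. By (\ref{eq:radius}) and
Stirling's formula the term is at most a polynomial times $n!\,\Lambda_B^n$,
where
\begin{equation}
\Lambda_B=\frac{R_B^2}{B}\;
\frac{\prod_\alpha\theta_\alpha^{\theta_\alpha}}{R^{2\theta}(\pi-R)^{2(1-\theta)}} .
\end{equation}
This is continuous in $B$ and in the $\theta_\alpha$, which range over a
compact set. We claim:
\begin{itemize}
\item[($*$)] For $0<B\le A$ one has $\Lambda_B<1/B$, unless $B=A$,
$\theta=1/2$, and exactly two $\theta_\alpha$ are nonzero.
\end{itemize}
If $B\le\pi^2/8$, then $R=R_B=\pi/2$ and the claim is clear. Otherwise
$R_B^2/B=2$. We have
$\prod\theta_\alpha^{\theta_\alpha}\le\theta^\theta(1-\theta)^{1-\theta}$,
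with strict inequality if either group contains two nonzero $\theta_\alpha$.
Let $\tilde\Lambda(\theta)$ be the resulting upper bound for $\Lambda_B$.
Where $R=\pi\theta$,
\begin{equation}
\label{eq:central}
\tilde\Lambda(\theta)=\frac{2}{\pi^2\,\theta^\theta(1-\theta)^{1-\theta}}\le\frac1A ,
\end{equation}
with equality only at $\theta=1/2$. On $[R_B/\pi,1]$ the radius is constant
and $\ln\tilde\Lambda$ is convex. At the left end $\tilde\Lambda<1/A$, and
$\tilde\Lambda(1)=1/B$. So $\tilde\Lambda<1/B$ on this interval except at
$\theta=1$. At that point the bound on $\prod\theta_\alpha^{\theta_\alpha}$ is
strict, because the term is balanced. The interval $[0,1-R_B/\pi]$ is
symmetric. This proves ($*$).

{\it Step 4: continuation.} Let $B_*\le A$ be the supremum of the good values,
and take a good $B'$ close to $B_*$. If $B_*<A$, then ($*$) and compactness
give $\Lambda_{B'}\le1/B$ for some $B\in(B_*,A)$ and all balanced terms. By
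Step 2 this $B$ is good, a contradiction. So $B_*=A$. For $B'$ close to $A$ we
have $\Lambda_{B'}\le1/A$ near $\theta=1/2$ by (\ref{eq:central}), and
elsewhere by ($*$) and compactness. Step 2 shows that $A$ is good.
\end{proof}

By (\ref{eq:radius}), every $B\le A$ is now good, and
\begin{equation}
\label{eq:fbound}
f_n(R)\le C(n+1)^c\,n!\,(2/R^2)^n,\qquad 1/2\le R\le R_* .
\end{equation}
Below, the exponent $c$ may change from line to line. It never depends on the
polynomial $F$ or on a truncation order $L$.

\section{Contribution of one pole:}
\label{sec:one}
Let $r\ge1$ be the first index with $x_r\ne0$. If there is none, a case that
will be excluded later, put $r=1$.

Let $\cS$ be the algebra of sequences having a complete asymptotic expansion
$\sum_{l\ge0}n^{-l}P_l(\ln n)$ with $\deg P_l\le l/(2r)$. The {\sl symbol} of
such a sequence is the power series in an indeterminate $X$ whose $k$th
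coefficient is the coefficient of $(n^{-2r}\ln n)^k$. It records the leading
logarithms. The symbol is multiplicative, is unchanged by the shift
$n\to n+1$, and vanishes on $n^{-1}\cS$.

Put $\nu=m+1/2$. For $n\ge2$ define the even polynomial $a_n$, of degree less
than $2n$, by
\begin{equation}
u_n^-(z)=2^n\,\Gamma(n-\nu)\,z^{-2n}a_n(z).
\end{equation}

\begin{proposition}
\label{pr:one}
The sequence $a_n(z)$ belongs to $\cS$, uniformly for $|z|\le2$ and with
holomorphic coefficients. Its symbol is $a(z)\,\Phi(z^{2r}X)$, where
\begin{equation}
\fl
\label{eq:aPhi}
a(z)=-\frac{2^{-m-1}}{\sqrt\pi\,\Gamma(1-m)}\left(\frac z{\sin z}\right)^m,
\qquad
\Phi(X)=\sum_{k\ge0}\tau_k\left(-\frac{x_rX}{4^r}\right)^k ,
\end{equation}
with $\tau_0=1$ and $\tau_k>0$ for all $k$.
\end{proposition}

The proof occupies the rest of this section.

\subsection{A linear recursion}
Let $\chi=xM=\sum\chi_i(z)s^i$. Take the principal part of (\ref{eq:u}) at
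order $s^n$, and measure it in the norm $\|\cdot\|_2$, whose natural scale is
$n!\,2^{-n}$.

Balanced terms are exponentially smaller than this scale, by ($*$) with
$B=2$. So are the lopsided terms whose large factor is regular or is a
coefficient of $x$, since Proposition \ref{pr:bound} bounds them at the rate
$A>2$. There remain the terms $(\chi_iM^-_{n-i})^-$ with $i\le\delta n$. Those
with $i\ge L$ are estimated by (\ref{eq:tail}). For $i<L$ we may drop the
outer projection, because
$\|(\chi_iM^-_{n-i})^+\|_2\le\|\chi_iM^-_{n-i}\|_{R_*}$ is again exponentially
smaller. Hence, for every $L$,
\begin{equation}
\label{eq:lin}
(n+1)u^-_{n+1}=\frac12\partial_z^2u_n^-+\sum_{i<L}\chi_i\,\partial_zu^-_{n-i}
+\Or(n^{c-L}n!\,2^{-n}).
\end{equation}
With $\vartheta=z\partial_z$ this reads
\begin{eqnarray}
\fl
a_{n+1}=\frac{(2n-\vartheta)(2n+1-\vartheta)}{4(n+1)(n-\nu)}\,a_n\nonumber\\
\label{eq:arec}
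-\sum_{i<L}\frac{\Gamma(n-i-\nu)\;z^{2i+1}\chi_i(z)}{2^{i+1}(n+1)\Gamma(n+1-\nu)}\,
(2n-2i-\vartheta)\,a_{n-i}+\Or(n^{c-L}).
\end{eqnarray}
The functions $z^{2i+1}\chi_i$ are even and holomorphic in $|z|<\pi$, and
$z\chi_0=mz\cot z$. On polynomials of degree at most $2n$, the $i$th operator
in the sum has norm $\Or(n^{-1-i})$.

\subsection{Formal solutions}
Put $v=s/z^2$. Then $u-\ln z$ and $z\chi$ are power series in $v$ and $z^2$.
We call the part proportional to $z^{2j}$, at fixed $v$, the {\sl component of
degree $j$}. Equation (\ref{eq:u}) respects this grading, with $x_ls^l$ of
degree $l$. The component $u^0$ of degree zero, with $\ln z$ included, solves
(\ref{eq:u}) with $x=m$ and initial value $\ln z$. The Cole-Hopf transformation
gives
\begin{equation}
\fl
\label{eq:u0}
u^0=\ln z+\frac1m\ln\Big(1-\sum_{n\ge1}g_nv^n\Big),\qquad
g_n=\frac{m\,\Gamma(2n-m)}{\Gamma(1-m)\,2^n\,n!}>0 .
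\end{equation}

We look for formal solutions of the linearized equation
\begin{equation}
\label{eq:psi}
\psi_s=\frac12\psi_{zz}+\chi\,\psi_z,\qquad
\psi=\rme^{-1/2v}\,v^\nu\sum_{l\ge0}v^l\,\psi_l(\ln v,z).
\end{equation}
Here $\rme^{-1/2v}$ stands for $\exp[-1/(2v)]$, and each $\psi_l$ is a
polynomial in $\ln v$ whose coefficients are even and holomorphic in
$|z|<\pi$.

\begin{lemma}
\label{le:formal}
There are solutions $\psi^{(j)}$, $j\ge0$, in which the sum in
(\ref{eq:psi}) is divisible by $(vz)^{2j}$ and has lowest component
$(vz)^{2j}(1+\Or(v))$, free of logarithms. For any constants $K_j$, the
solution $\psi=\sum_jK_j\psi^{(j)}$ has $\deg\psi_l\le l/(2r)$. The
coefficient of $(\ln v)^k$ in $\psi_{2rk}$ is
$K_0\,\tau_k\,x_r^k\,z^{2rk}(z/\sin z)^m$, with $\tau_0=1$ and $\tau_k>0$.
\end{lemma}

\begin{proof}
Let $\bar u$ solve (\ref{eq:u}) with $x$ replaced by the constant $m$, and put
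$\bar\chi=m\bar u_z$. Then $\rme^{m\bar u}$ solves the heat equation, and
$w=\rme^{m\bar u}\psi$ must satisfy
\begin{equation}
\label{eq:w}
s\Big(\partial_s-\frac12\partial_z^2\Big)w
=z(\chi-\bar\chi)\;v\,(z\partial_z-z\bar\chi)\,w .
\end{equation}
Write $w=\rme^{-1/2v}v^\nu z^m\sum_{j,l}z^{2j}v^lw_{jl}(\ln v)$. The operator
$v\,z\partial_z$, with $\partial_z$ taken at fixed $s$, preserves this form.
The series $z(\chi-\bar\chi)$ is divisible by $v^rz^{2r}$. So the right side of
(\ref{eq:w}) raises both $j$ and $l$ by at least $r$. On the component of
degree $j$ the left side acts as
\begin{equation}
2j-v\partial_v-\frac v2\,\Theta(\Theta-1),\qquad
\Theta=2j-m-1-2v\partial_v .
\end{equation}
Thus $(2j-l)w_{jl}-w_{jl}'$ is a linear combination of $w_{j,l-1}$, of the
$w_{j'l'}$ with $j'\le j-r$ and $l'\le l-r$, and of their derivatives.

If $l\ne2j$, this determines $w_{jl}$ without raising the degree in $\ln v$.
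If $l=2j$, one integration is needed, which raises the degree by at most one
and introduces a constant $K_j$. Induction gives
$\deg w_{jl}\le\min(j,l/2)/r$, and also $\deg w_{jl}\le(j-r)/r$ for $l<2j$.
At fixed $l$ only finitely many $K_j$ enter, and division by $2j-l$ preserves
convergence in $|z|<\pi$. This proves all the assertions but the last.

Let $h_j=\rme^{-1/2v}v^{\nu+2j}z^{m+2j}(1+\Or(v))$ be the formal solution of
the heat equation of degree $j$ without logarithms. In the solution of
(\ref{eq:w}) that starts with $h_j$, the component of degree $j+r$ has the
form
\begin{equation}
\label{eq:eta}
\eta_j\,\ln v\;h_{j+r}+\mbox{terms without logarithms}.
\end{equation}
\ref{app:log} shows that $\eta_j=r\,x_r\,\omega_j$ with $\omega_j>0$.

In a general solution, $(\ln v)^k$ can first occur in degree $rk$, where its
coefficient is $t_kh_{rk}$ for some constant $t_k$. The coefficient of
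$(\ln v)^k$ in degree $r(k+1)$ of (\ref{eq:w}) has only $t_kh_{rk}$ as its
source. Comparison with (\ref{eq:eta}) gives $(k+1)t_{k+1}=\eta_{rk}t_k$, with
$t_0=K_0$. Hence $t_k=K_0\tau_kx_r^k$, where
\begin{equation}
\label{eq:tau}
\tau_k=\frac{r^k}{k!}\prod_{i<k}\omega_{ri}>0 .
\end{equation}
At order $l=2rk$ the power $(\ln v)^k$ occurs only at the resonance $j=rk$,
since it is absent for smaller $l$. Division by
$\rme^{m\bar u}=\sin^mz\,(1+\Or(v))$ completes the proof.
\end{proof}

Now apply the transform
\begin{equation}
\label{eq:mellin}
\psi\longmapsto[\psi]_n=\int_0^\infty\psi\;s^{-n-1}\,\rmd s
\end{equation}
term by term, for $z>0$ and large $n$. It satisfies
$[\psi_s]_n=(n+1)[\psi]_{n+1}$, $[s\psi]_n=[\psi]_{n-1}$ and
$[\psi_z]_n=\partial_z[\psi]_n$. It therefore maps solutions of
(\ref{eq:psi}) to formal solutions of (\ref{eq:lin}). The term
$\rme^{-1/2v}v^{\nu+l}(\ln v)^k$ is mapped to
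\begin{equation}
\fl
z^{-2n}\partial_\nu^k\left[2^{n-\nu-l}\Gamma(n-\nu-l)\right]
=z^{-2n}\,2^{n-\nu}\Gamma(n-\nu)\,(2n)^{-l}\left[(-\ln n)^k+\cdots\right].
\end{equation}
The bracket is a series in $1/n$ whose coefficients have degree at most $k$
in $\ln n$. We obtain formal solutions of (\ref{eq:arec}) of class $\cS$,
with symbol $2^{-\nu}K_0(z/\sin z)^m\Phi(z^{2r}X)$.

\subsection{Matching with the true coefficients}
We first choose $K_0,K_1,\ldots$ in turn, so that each fixed Taylor
coefficient of $a_n$ has the expansion given by the formal solution. Suppose
that this has been done for the powers below $z^{2j}$. Realize the formal
expansions by actual sequences, using Borel's lemma. Let $d_n$ be the
coefficient of $z^{2j}$ in the difference between $a_n$ and the formal
solution with $K_j=0$.

The sequence $d_n$ is polynomially bounded. Since (\ref{eq:arec}) is
triangular, for every $L$ it satisfies a scalar recursion
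\begin{equation}
d_{n+1}=\sum_{i<L}\gamma_{n,i}\,d_{n-i}+\Or(n^{c-L}),\qquad
\gamma_{n,i}=\Or(n^{-2})\ \mbox{ for }i\ge1 .
\end{equation}
The solution $\psi^{(j)}$ provides another solution
$\tilde d_n\sim n^{-2j}$ of the same recursion. The ratio
$\varrho_n=d_n/\tilde d_n$ is polynomially bounded and obeys
\begin{equation}
\fl
\varrho_{n+1}-\varrho_n=\sum_{1\le i<L}\Or(n^{-2})\,(\varrho_{n-i}-\varrho_n)
+\Or(n^{c+4j-L}).
\end{equation}
By iteration $\varrho_{n+1}-\varrho_n$ is smaller than every power of $1/n$.
So $\varrho_n$ is constant to all orders, and this constant fixes $K_j$.

Next fix a large $J$ and a much larger $L$. Subtract from $a_n$ the formal
solution truncated at order $n^{-L}$. Let $\Delta_n$ be the part of the
difference made of the powers $z^{2j}$ with $J\le j\le n$. The lower powers
are $\Or(n^{1-L})$ by what was just proved. The higher ones are exponentially
small in $\|\cdot\|_2$, because the formal coefficients are holomorphic in
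$|z|<\pi$. The first operator in (\ref{eq:arec}) is diagonal, and on
$J\le j\le n$ its eigenvalues are nonnegative and largest at $j=J$. For large
$n$ we get
\begin{equation}
\fl
\|\Delta_{n+1}\|_2\le\Big(1-\frac{2J-C}n\Big)\|\Delta_n\|_2
+\Or(n^{-2})\max_{i<L}\|\Delta_{n-i}\|_2+\Or(n^{c-L}),
\end{equation}
with $C$ independent of $J$ and $L$. Induction gives
$\|\Delta_n\|_2=\Or(n^{C+1-2J})$. As $J$ is arbitrary, the whole expansion
holds in $\|\cdot\|_2$.

It remains to find $K_0$. The number $2^n\Gamma(n-\nu)a_n(0)$ is the
coefficient of $v^n$ in (\ref{eq:u0}). By \ref{app:prod} it is asymptotic to
$-g_n/m$. The duplication formula for $\Gamma$ then gives $a_n(0)\to a(0)$.
Proposition \ref{pr:one} is proved.

\section{Contribution of two poles:}
\label{sec:two}
Put
\begin{equation}
b_n=\frac{\Gamma(2n-1-2m)}{\pi^{2n-1-2m}\;n!}.
\end{equation}
This is of order $n!\,A^{-n}$ times a fixed power of $n$. Also
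$(n+1)b_{n+1}/b_n$ is a quadratic polynomial with leading term $(2n/\pi)^2$.

For an integer $j$ and a real $d$, let $\cA(j,d)$ be the set of series
$\sum g_ns^n$ with
\begin{equation}
g_n=b_n\left[n^j\varsigma_n+\Or(n^d)\right],\qquad\varsigma\in\cS .
\end{equation}
Let $\cA(j)=\bigcap_d\cA(j,d)$. The symbol of $g\in\cA(j)$ is that of the
sequence $g_n/(b_nn^j)\in\cS$. Differentiation maps $\cA(j,d)$ to
$\cA(j+2,d+2)$, and integration does the reverse. By \ref{app:prod}, the class
$\cA(j,d)$ contains the convergent series and is closed under products. It is
also closed under inversion of series with nonzero constant term.

\begin{lemma}
\label{le:pair}
There is a constant $c$ such that $e[F]\in\cA(2k,k+c)$ for every $k\ge2$ and
every admissible $F$ of order $k$. For $F=U_k^2$ one can take $\varsigma$ with
symbol
\begin{equation}
\label{eq:sigma}
\Sigma_k(X)=\Big(\frac2\pi\Big)^{2k}\frac{4\pi\rho(0)}{\Gamma(1-m)^2}\;
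\Phi(\pi^{2r}X)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We may take $F$ to be a monomial. Expand the residue of Lemma \ref{le:res} as
in Section \ref{sec:bounds}. By Step 2 the lopsided terms add up to
$\Or(n^cb_n)$. By ($*$) with $B=A$, the balanced terms are exponentially
smaller than $b_n$, except those with one singular and one regular factor whose
orders $j,j'$ are both within $\delta n/2$ of $n/2$.

In these terms take $R=\pi j/(j+j')$, and let $i=n-j-j'$ be the total order of
the other factors. By (\ref{eq:fbound}) and (\ref{eq:central}), the two large
factors contribute at most $Cn^c(n-i)!\,A^{-(n-i)}$, times $\Or(n)$ for each
derivative that they carry. The others contribute at most $C\,C_0^i\,i!$.

If one large factor is a coefficient of $Y$, the two carry at most $k$
derivatives. By (\ref{eq:tail}) these terms add up to $\Or(n^{k+c}b_n)$. If
both are derivatives of $u$, the terms with $i\ge k$ obey the same bound. We
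are left with finitely many sums $I_{n-i}$, $0\le i<k$, of the form
\begin{equation}
\label{eq:I}
I_n=\sum_{j+j'=n}\Res_{z=0}\left(\varphi\;\partial_z^{k_1}u_j^-\;
\partial_z^{k_2}u_{j'}^+\right),\qquad k_1,k_2\le k .
\end{equation}
Here $\theta=j/n$ is restricted to a fixed small neighbourhood of $1/2$. The
function $\varphi$ is holomorphic in $0<|z|<\pi$ and independent of $n$, and
the product is odd.

Insert (\ref{eq:period}) and integrate over $|z|=\pi\theta$. By
(\ref{eq:fbound}), up to exponentially small errors only $l=1$ near
$z=\pi\theta$ and $l=-1$ near $z=-\pi\theta$ contribute. The two contributions
are equal by parity. Near $z=\pi\theta$, Proposition \ref{pr:one} applies to
both factors, and by Cauchy's estimates to their derivatives. The integrand is
\begin{equation}
\fl
2^n\,\frac{\Gamma(j-\nu)\Gamma(j'-\nu)}{z^{2j}(\pi-z)^{2j'}}\;\varphi(z)
\Big(-\frac{2j}z\Big)^{k_1}\Big(\frac{2j'}{\pi-z}\Big)^{k_2}
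\tilde a_j(z)\,\hat a_{j'}(\pi-z),
\end{equation}
where $\tilde a$ and $\hat a$ are in $\cS$ and have the same symbol as $a_n$.

On the circle, $z^{-2j}(\pi-z)^{-2j'}$ has its only maximum in modulus at the
nondegenerate saddle point $z=\pi\theta$. Its residue at zero is
$\pi^{1-2n}\Gamma(2n-1)/[\Gamma(2j)\Gamma(2j')]$. The saddle point method gives
this residue times the remaining factors at $z=\pi\theta$, with corrections in
integer powers of $1/n$ that are smooth in $\theta$. Moreover
\begin{equation}
\frac{\Gamma(j-\nu)}{\Gamma(2j)}=\frac{\sqrt\pi\;2^{1-2j}\,j^{-m}}{j!}
\left(1+\Or(1/j)\right),
\end{equation}
with a complete expansion in $1/j$. The sum over $j$ is thus an average, with
the weights $2^{-n}{n\choose j}$, of smooth functions of $\theta$. It too has an
expansion in $1/n$, whose leading term is the value at $\theta=1/2$.

Since $\ln j=\ln n+\ln\theta$ and $\ln j'=\ln n+\ln(1-\theta)$, none of these
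steps raises the degree in $\ln n$. Hence $I_n\in b_nn^{k_1+k_2}\cS$, and the
symbol is obtained by setting $z=\pi/2$ and $j=j'=n/2$ in the amplitude.

For $F=U_k^2=(-1)^k(\partial_z^ku)^2$ only $i=0$ and $\varphi=Y_0$ contribute
to the symbol. There are two choices of the singular factor and two poles
$l=\pm1$. The derivatives give $(-1)^k(2n/\pi)^{2k}$. Finally
\begin{eqnarray}
2^n\pi^{1-2n}\,\Gamma(2n-1)\sum_j
\frac{\Gamma(j-\nu)\Gamma(j'-\nu)}{\Gamma(2j)\Gamma(2j')}
\sim4\pi\Big(\frac4\pi\Big)^{2m}b_n,\\
a(\pi/2)^2=\frac{(\pi/4)^{2m}}{4\pi\,\Gamma(1-m)^2}.
\end{eqnarray}
Together with (\ref{eq:Yhalf}) these give (\ref{eq:sigma}).
\end{proof}

The main term in Lemma \ref{le:pair} grows as $n^{2k}$, while the error grows
only as $n^k$. The hierarchy (\ref{eq:hier}) therefore lets us remove the
error without computing it.

\begin{proof}[Proof of Theorem \ref{th:large}]
Suppose that, for some $d$, we have $e[F]\in\cA(2k,k+d)$ for all $k\ge2$ and
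all admissible $F$ of order $k$. Then (\ref{eq:stat}) gives
$x\in\cA(6,3+d)$. By (\ref{eq:hier}),
\begin{equation}
\label{eq:boot}
e[F]'=e[F_0]+x\,e[F_1]\in\cA(2k+2,\,k+1+d).
\end{equation}
Hence $e[F]\in\cA(2k,k+d-1)$. Starting from Lemma \ref{le:pair} and iterating,
we get $e[F]\in\cA(2k)$ and $x\in\cA(6)$.

Let $\tilde\Sigma_k$ be the symbol of $e[U_k^2]$ in $\cA(2k)$, for $k\ge3$.
For $F=U_k^2$ we have $F_0=U_{k+1}^2$, while $x\,e[F_1]$ lies in $\cA(2k)$ and
so has zero symbol in $\cA(2k+2)$. Thus (\ref{eq:boot}) gives
$\tilde\Sigma_{k+1}=(2/\pi)^2\tilde\Sigma_k$. By Lemma \ref{le:pair}, the
coefficients of $X^j$ in $\tilde\Sigma_k$ and $\Sigma_k$ agree whenever
$2rj<k-c$. Letting $k\to\infty$ yields $\tilde\Sigma_3=\Sigma_3$.

Since $e[U_2^3]\in\cA(4)$, equation (\ref{eq:stat}) shows that the symbol of
$x$ in $\cA(6)$ is $\Sigma_3/(2\,\mathbb{E}\sech^6X_\lambda)$. As
$x^{(n)}(\lambda)=n!\,x_n$, this is (\ref{eq:large}), and the bracket there has
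symbol $\Phi(\pi^{2r}X)^2$.

In particular $x_n\ne0$ for large $n$. So $r$ is really the first index with
$x_r\ne0$. By (\ref{eq:aPhi}), the $k$th coefficient of $\Phi^2$ is
$(-x_r)^k$ times a positive number. Hence $\deg P_{2rk}=k$.
\end{proof}

When the density of $\mu$ is positive at $\qEA$ we have $r=1$. Then
(\ref{eq:tau}) and (\ref{eq:omega1}) give $\Phi(X)=(1+x_1X/2)^{-1-m/4}$, and
the leading logarithms in (\ref{eq:large}) add up to
\begin{equation}
\left(1+\frac{\pi^2x'(\lambda)}2\,\frac{\ln n}{n^2}\right)^{-2-x_c/2}.
\end{equation}

\section{Absence of a differential equation:}
\label{sec:ade}

\subsection{Proof of Theorem \ref{th:main}}
\label{sec:proof}
The change of variable from $q$ to $s$ is analytic and invertible near $\qEA$,
and $x$ is smooth up to $\qEA$. It is therefore enough to prove a formal
statement: {\sl the Taylor series $x$ is not annihilated by any nonzero
differential polynomial $P$ whose coefficients are convergent series in $s$.}

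Suppose that it is, and choose such a $P$ of least total degree in
$y_0,\ldots,y_J$. By minimality, the series
$p_j=(\partial P/\partial y_j)(s,x,\ldots,x^{(J)})$ are not all zero. Apply
(\ref{eq:prod}) repeatedly to the coefficient of $s^n$ in the equation. For
every $L$ this gives
\begin{equation}
\label{eq:linade}
\sum_{j\le J}\sum_{i<L}p_{j,i}\,(x^{(j)})_{n-i}=\Or(n^{C-L}b_n),
\end{equation}
with $C$ independent of $L$.

For a real $\gamma$, consider formal expressions
\begin{equation}
\Psi=\rme^{-A/s}s^{-\gamma}\sum_{l\ge0}s^l\,\Psi_l(\ln s)
\end{equation}
with polynomials $\Psi_l$. The transform (\ref{eq:mellin}) sends
$\rme^{-A/s}s^{-\gamma}$ to $A^{-n-\gamma}\Gamma(n+\gamma)$, and logarithms are
obtained by differentiating in $\gamma$. So it is a triangular bijection from
these expressions onto the expansions
$A^{-n}\Gamma(n+\gamma)\sum_ln^{-l}\tilde P_l(\ln n)$. If the degrees of the
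$\Psi_l$ are bounded, so are those of the $\tilde P_l$.

By Theorem \ref{th:large}, the expansion of $x_n$ is the transform of some
$\Psi$, with $\gamma=9/2-2m$, in which the degrees of the $\Psi_l$ are
unbounded. Equation (\ref{eq:linade}) says that
\begin{equation}
\sum_jp_j(s)\,\partial_s^j\Psi=0 .
\end{equation}
Conjugate this nonzero operator by $\rme^{-A/s}s^{-\gamma}$ and multiply it by
a suitable power of $s$. It becomes $\sum_{i\ge0}s^iE_i(s\partial_s)$, with
polynomials $E_i$ and $E_0\ne0$. If $\partial$ denotes the derivative in
$\ln s$, then
\begin{equation}
E_0(l+\partial)\,\Psi_l=-\sum_{i=1}^lE_i(l-i+\partial)\,\Psi_{l-i}.
\end{equation}
For all large $l$ we have $E_0(l)\ne0$, and hence
$\deg\Psi_l\le\max_{i<l}\deg\Psi_i$. The degrees are thus bounded. This
contradiction proves the formal statement.

Finally, suppose that $q(x)$ solves an algebraic differential equation on an
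interval ending at $x_c$. The substitution $q'=1/x'$, $q''=-x''/x'^3,\ldots$ is
an invertible rational change of variables. It turns the equation into a
nontrivial one for $x(q)$, which we have excluded. For the SK model, (H) holds
throughout the spin glass phase at $T>0$ by \cite{Lop0,Loph}.
\hfill$\square$

\subsection{Lagrangians with finitely many diagrams}
By a {\sl polynomial Lagrangian} we mean a finite linear combination
${\cal L}[q]$ of iterated integrals
\begin{equation}
\label{eq:iter}
\int_{0<x_1<\cdots<x_k<1}\;\prod_{i=1}^kx_i^{a_i}\,q(x_i)^{b_i}\,\rmd x_i ,
\end{equation}
with nonnegative integers $a_i,b_i$. In this formula the $x_i$ are integration
variables. In the limit of zero replicas, any replica sum of a product of
entries of a Parisi matrix has this form. One sums over the trees formed by
the replicas and integrates over the ordered branching levels \cite{MPV}. The
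definition thus includes every finite truncation of the expansions of
\cite{CDD}, and allows the coefficients to be adjusted at will.

The functional derivative of such a Lagrangian is
\begin{equation}
\frac{\delta{\cal L}}{\delta q(x)}=G\big(x,q(x),Z(x)\big),\qquad
\frac{\rmd Z}{\rmd x}=H\big(x,q(x),Z\big).
\end{equation}
Here $Z(x)$ is the finite vector of integrals over $(0,x)$ and $(x,1)$ formed
from the initial and final segments of the products (\ref{eq:iter}). Both $G$
and $H$ are polynomial, and $H$ is affine in $Z$.

\begin{corollary}
\label{co:lag}
Assume $T>0$ and {\rm (H)}. Suppose that the exact Parisi function satisfies
$\delta{\cal L}/\delta q(x)=0$ on an interval with right end $x_c$, for some
polynomial Lagrangian ${\cal L}$. Then every bounded measurable function with
the same finite vector $Z(x_c)$ is a stationary point of ${\cal L}$. Moreover
the Hessian $\delta^2{\cal L}/\delta q\,\delta q$ at the Parisi function has
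finite rank.
\end{corollary}

Such a Lagrangian is degenerate in the same way as $(\int q^2\,\rmd x-C)^2$:
its stationarity equation is met by fixing finitely many integrals of $q$.

\begin{proof}
Along the Parisi solution, $x$, $q$ and $Z$ are smooth functions of $s$ up to
$s=0$. We identify them with their Taylor series. The series $q$ converges and
$q'(0)\ne0$. Let $V=\partial_x+H\cdot\partial_Z$.

If a polynomial $\tilde G(x,q,Z)$ vanishes on these series, differentiation in
$s$ gives
\begin{equation}
x'\,V\tilde G+q'\,\partial_q\tilde G=0 .
\end{equation}
Suppose that $V\tilde G$ is a nonzero series. Then $x'$ and $Z'=x'H$ lie in the
field generated by $x$ and $Z$ over the convergent Laurent series. This field
is closed under differentiation and has finite transcendence degree. So the
derivatives of $x$ are algebraically dependent, contrary to Section
\ref{sec:proof}. Hence $V\tilde G$ and $\partial_q\tilde G$ both vanish.

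Start from $\tilde G=G$. Every polynomial obtained by applying $V$ and
$\partial_q$, in any order, then vanishes at $(x_c,\qEA,Z(x_c))$. By Taylor's
formula in $q$, it vanishes at $(x_c,q,Z(x_c))$ for every $q$.

Let $\tilde q(x)$ be a polynomial, and solve
$\rmd\tilde Z/\rmd x=H(x,\tilde q,\tilde Z)$ with $\tilde Z(x_c)=Z(x_c)$. The
analytic function $G(x,\tilde q,\tilde Z)$ has all derivatives zero at $x_c$,
so it vanishes identically. By approximation it vanishes almost everywhere for
every bounded measurable $\tilde q$. This proves the first assertion.

In general, the gradient of ${\cal L}$ is determined by $\tilde q$ and by the
initial value $\tilde Z(x_c)$. We have shown that it is zero for all $\tilde q$
when this value equals $Z(x_c)$. Its variation at the Parisi function is
therefore a linear function of the finite vector $\delta Z(x_c)$ alone.
\end{proof}

\section{Discussion and Conclusions:}
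\label{sec:conc}
We have expanded the exact Parisi solution around its break point, at a fixed
positive temperature. The leading large order behaviour comes from the two
poles of $\tanh y$ nearest to the real axis. It depends on the rest of the
solution only through $x_c$, $\rho(0)$ and $\mathbb{E}\sech^6X_\lambda$.

The logarithms are caused by continuous replica symmetry breaking. If $x$ were
constant next to $\qEA$, as in a solution with finitely many steps, the right
side of (\ref{eq:w}) would vanish and they would be absent.

Under (H), and hence at every point with $T>0$ of the spin glass phase of the
SK model, we have shown the following.
\begin{itemize}
\item The Taylor series of $x(q)$ at $\qEA$ has zero radius of convergence,
with the large order behaviour (\ref{eq:large}).
\item On an interval ending at the break point, $q(x)$ solves no algebraic
differential equation. No expression of the type (\ref{eq:quartic}) is exact,
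even if it is built from special functions that solve such equations.
\item A Lagrangian with finitely many diagrams cannot reproduce $q(x)$, except
in the degenerate way described in Corollary \ref{co:lag}. This gives a precise
form to the suggestion of \cite{CDD} that infinitely many terms are needed.
\end{itemize}

The argument does not cover $T=0$, where the poles reach the real axis of the
unscaled local field. It also does not address the free energy as a function
of $T$, or the Taylor series at interior points of the support.

\appendix

\section{Products of factorially divergent series}
\label{app:prod}
These facts go back to Bender \cite{Bender}; see also \cite{Borinsky}. Let
$\kappa_n=(n+1)^c\,n!\,B^{-n}$, with $c$ real and $B>0$. The growth of the
binomial coefficients gives, for each fixed $L$,
\begin{equation}
\label{eq:conv}
\sum_{L\le i\le n-L}\kappa_i\kappa_{n-i}=\Or(n^{-L}\kappa_n).
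\end{equation}
If $g_n$ and $\tilde g_n$ are $\Or(\kappa_n)$, it follows that
\begin{equation}
\label{eq:prod}
(g\tilde g)_n=\sum_{i<L}\left(g_i\,\tilde g_{n-i}+\tilde g_i\,g_{n-i}\right)
+\Or(n^{-L}\kappa_n).
\end{equation}
The ratio $b_{n-i}/b_n$ is a rational function of order $n^{-i}$. Hence
$\cA(j,d)$ is closed under products, and only $i=0$ contributes to the symbol
of a product. The coefficients of a convergent series are smaller than
$n^{-L}b_n$ for every $L$.

Let $g_0\ne0$ and $\tilde g=1/g$. The recursion
$g_0\tilde g_n=-\sum_{i\ge1}g_i\tilde g_{n-i}$ and (\ref{eq:conv}) with $L=1$
give $\tilde g_n=\Or(\kappa_n)$ by induction. Now (\ref{eq:prod}), with left
side zero, expresses $\tilde g_n$ through the $g_{n-i}$ and through the
$\tilde g_{n-i}$ with $i\ge1$. Each substitution of this formula into itself
gains a factor $1/n$. Thus $g\in\cA(j,d)$ implies $1/g\in\cA(j,d)$.

Finally let $g_0=0$, and let $g_n$ be positive and of exact order $\kappa_n$.
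Applying (\ref{eq:prod}) to $g'/(1-g)$ shows that the $n$th coefficient of
$\ln(1-g)$ is asymptotic to $-g_n$.

\section{The coefficient of the logarithm: details}
\label{app:log}
We compute $\eta_j$ in (\ref{eq:eta}). Let $\psi$ correspond to the solution
$w$ of (\ref{eq:w}) that starts with $h_j$ and has no components of degrees
$j+1,\ldots,j+r-1$. By (\ref{eq:u}) and (\ref{eq:psi}), the expression
$\Omega=\rme^{xu}\psi=\rme^{xu-m\bar u}\,w$ satisfies
\begin{equation}
\Omega_s-\frac12\Omega_{zz}=x'(s)\,u\,\Omega .
\end{equation}
Up to degree $r$, the factor $\rme^{xu-m\bar u}$ equals $1+x_rs^r\ln z$ plus
terms of degree $r$ without logarithms. Therefore the component $\Omega^*$ of
degree $j+r$ obeys
\begin{eqnarray}
\label{eq:Om1}
\Omega^*=x_rs^r\ln z\;h_j+\eta_j\ln v\;h_{j+r}+\mbox{terms without logarithms},\\
\label{eq:Om2}
\Omega^*_s-\frac12\Omega^*_{zz}=r\,x_r\,s^{r-1}\,u^0\,h_j .
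\end{eqnarray}

We now use Appell's transformation. Put $\zeta=z/s$, so that
$v=1/(s\zeta^2)$, and represent each expression as
\begin{equation}
\Omega=s^{-1/2}\,\rme^{-z^2/2s}\,
\exp\Big(-\frac{\partial_\zeta^2}{2s}\Big)\,\Xi(s,\zeta).
\end{equation}
The operator $\partial_\zeta^2/s$ raises the power of $v$ by one, so its
exponential is well defined on our formal series. In this representation the
heat operator becomes $\partial_s$ at fixed $\zeta$. The solution $h_j$ becomes
$\zeta^{-\alpha}$, with $\alpha=1+m+2j$. By Leibniz's rule, (\ref{eq:Om2})
becomes
\begin{equation}
\fl
\label{eq:Xi}
\Xi^*_s=r\,x_r\,s^{r-1}\sum_{k\ge0}\frac1{k!\,s^k}
\left[\partial_\zeta^k\exp\Big(\frac{\partial_\zeta^2}{2s}\Big)u^0\right]
\partial_\zeta^k\,\zeta^{-\alpha}.
\end{equation}

By (\ref{eq:u0}), $u^0$ is $\ln(s\zeta)$ minus a series in $v$ with positive
coefficients and no constant term. The same is true of
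$\exp(\partial_\zeta^2/2s)\,u^0$. For $k\ge1$, applying
$(-\partial_\zeta)^k$ to this expression gives only negative coefficients,
while $(-\partial_\zeta)^k\zeta^{-\alpha}$ is positive. Hence no cancellation
occurs in (\ref{eq:Xi}), and
\begin{equation}
\label{eq:Xi2}
\Xi^*_s=r\,x_r\,s^{r-1}\zeta^{-\alpha}
\Big[\ln(s\zeta)-\sum_{n\ge1}\omega_{j,n}v^n\Big],\qquad\omega_{j,n}>0 .
\end{equation}

On the other hand, (\ref{eq:Om1}) becomes
\begin{equation}
\Xi^*=x_rs^r\zeta^{-\alpha}\ln(s\zeta)+\eta_j\,\zeta^{-\alpha-2r}\ln v
+s^r\zeta^{-\alpha}\sum_{n\ge0}c_nv^n
\end{equation}
with constants $c_n$. The $s$ derivative of the last sum contains no term in
$1/s$. Comparing the coefficients of $s^{-1}\zeta^{-\alpha-2r}$ with
(\ref{eq:Xi2}) gives $\eta_j=r\,x_r\,\omega_j$, where
$\omega_j=\omega_{j,r}>0$.

For $r=1$ there are three contributions, from $u^0$, from the exponential and
from $k=1$:
\begin{equation}
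\label{eq:omega1}
\omega_j=\frac{1-m}2+\frac12+\alpha=2j+2+\frac m2 .
\end{equation}

\end{document}
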